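# On the Approximation Ratio of the Exponential Mechanism for Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exponential mechanism can be from optimal when it releases a linear query under ε-differential privacy. As in the work of Aldà and Simon, the error is measured in the record-exchange metric and averaged over all possible answers. The query is fixed, has a finite record domain and may weight users differently, and the database size tends to infinity. We first prove that the exponential mechanism, followed by rounding to a possible answer, is within a factor $16e^{\varepsilon}$ of the optimum. This holds in every dimension and needs no regularity condition. We then show that the worst factor over all linear queries is $(1+o(1))\,\varepsilon/\ln\varepsilon$ as $\varepsilon\to\infty$, and that it is at least $e/(e-1)$ for every $\varepsilon>0$. The same bounds hold for the class of Cayley graphs of finite abelian groups.

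## 1 Introduction

The exponential mechanism [12] is a general method for achieving differential privacy [7]. A query provides a canonical score for it. Join two possible answers by an edge if they arise from neighboring databases, and penalize an output by its distance from the true answer in this graph. This distance is called the *record-exchange metric*.

Aldà and Simon [1] proved that the resulting mechanism minimizes the average distance if the graph has a transitive automorphism group and a regular layer sequence. The second condition says that nodes at the same distance from a start node have equally many neighbors in the previous layer, and equally many in the next. They conjectured that both conditions hold approximately for large databases, and that this suffices for approximate optimality. They proved approximate optimality for a long path, which is the graph of one counting query.

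In this paper, we determine how far that result extends among linear queries, a class that includes histograms, marginals and weighted sums. We fix the query and let the database grow. Around most nodes, the graph then looks like a Cayley graph of an abelian group, but its layers are in general not regular. We run the exponential mechanism on the whole group and round its output to a possible answer, which provides ε-differential privacy. Let $\mathrm{RATIO}(\varepsilon)$ be the supremum, over all linear queries, of the limiting ratio between its average error and the optimal one. We show that

$$\frac{e}{e-1}\le \mathrm{RATIO}(\varepsilon)\le 16e^{\varepsilon}\ \text{ for all }\varepsilon>0,\qquad \mathrm{RATIO}(\varepsilon)=(1+o(1))\,\frac{\varepsilon}{\ln\varepsilon}\ \text{ as }\varepsilon\to\infty .$$

Thus, for $\varepsilon\le1$, the conjectured approximate optimality holds for every linear query, with a universal constant. This constant cannot be 1, however small ε is, and no constant works for all ε. For the usual version of the mechanism, which samples among the possible answers at rate $\varepsilon/2$, we obtain the factor $45e^\varepsilon$. We do not determine the best constant for small ε. We also do not treat nonlinear queries, such as the sorted histograms of [1].

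**Related Work.** Ghosh et al. [9] show that the geometric mechanism, suitably post-processed, is optimal for one counting query under every prior. Brenner and Nissim [5] rule out such universal optimality for sums and histograms. Hardt and Talwar [10] introduce the $K$-norm mechanism, a continuous analogue of the mechanism considered here. They, and later Bhaskara et al. [3], use convex geometry to approximate the optimal Euclidean error of a linear query within polylogarithmic factors. Asi and Duchi [2] prove instance-optimality results for the exponential mechanism that scores an output by the number of records that must change to produce it.

Apart from [1], the closest work is that of Boedihardjo et al. [4], who also use one metric for both privacy and error. For connected metric spaces, they bound the optimal worst-case error from above and below by a packing quantity, but the two bounds refer to different privacy parameters. For convex subsets of normed spaces, they remove this mismatch by rescaling. Rescaling is not available in our setting, and the record-exchange metric need not resemble a norm on the space of answers (see Example 2). Our bounds compare mechanisms at the same privacy parameter.

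Our proofs use entropy in place of cardinality, as in sumset theory [15], together with a continuity inequality of Polyanskiy and Wu [14]. The idea that an accurate private mechanism forces different subsets of records to have similar sums goes back to Dinur and Nissim [6], and to Muthukrishnan and Nikolov [13] in the language of discrepancy. The gain from forgetting the order of summands in Section 4 was suggested by amplification by shuffling [8]. The separation of central from peripheral nodes in Section 6 follows [1].

## 2 Preliminaries

We write $[k]=\{1,\ldots,k\}$ and $\gamma=e^{-\varepsilon}$, and $\#A$ for the cardinality of $A$. Let $G=(\mathcal K,E)$ be a finite connected graph with distance $d$. A mechanism is given by the probabilities $p(y|x)$ of returning $y\in\mathcal K$ on input $x\in\mathcal K$. Its *average error* is $\frac1{\#\mathcal K}\sum_{x,y}p(y|x)\,d(x,y)$.

**Definition 1 ([7,1]).** *A mechanism provides* ε-differential privacy *if $p(y|x')\ge\gamma\, p(y|x)$ for all $y\in\mathcal K$ and $\{x,x'\}\in E$. The least average error of such a mechanism is denoted $\mathrm{OPT}^G(\varepsilon)$.*

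**Definition 2 ([12]).** *The* exponential mechanism with rate $\beta>0$ *makes $p(y|x)$ proportional to $e^{-\beta d(x,y)}$. Its average error is denoted $\mathrm{EXP}^G(\beta)$.*

This mechanism provides $2\beta$-differential privacy [12]. It provides β-differential privacy if its normalizing constant does not depend on $x$.

**Definition 3.** *A* linear query *consists of a finite domain $\mathcal X$ and maps $q_1,\ldots,q_g$, not all constant, from $\mathcal X$ to an abelian group. A database $\mathcal D$ has $g$ classes of $n$ records each, and its answer is $\sum_{c=1}^g\sum_{i=1}^n q_c(\mathcal D_{c,i})$. The graph $G_n$ has the set $\mathcal K_n$ of all answers as its nodes. Two distinct answers are adjacent if they arise from databases that differ in one record.*

Exchanging one record changes the answer by an element of the *step set*

$$S=\{q_c(a)-q_c(b):\ c\in[g],\ a,b\in\mathcal X\}.$$

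Every finite set $S\neq\{0\}$ with $0\in S=-S$ arises in this way: take $\mathcal X=\{0,1\}$ and, for each $s\in S$, one class with $q_s(a)=as$. Let Λ be the group generated by $S$. The *length* $|v|$ of $v\in\Lambda$ is the least number of elements of $S$ with sum $v$. Set $B(t)=\{v:|v|\le t\}$, and note that $\#B(t)\le(t+1)^{\#S}$.

*Example 1.* For histograms with $T$ types, $S=\{e_a-e_b:a,b\in[T]\}$. If $T\geq3$, the layers of the Cayley graph are not regular. Both $2e_1-2e_2$ and $2e_1-e_2-e_3$ have length 2, but the first has one neighbor of length 1 and the second has two.

*Example 2.* The set $S=\{0,\pm1,\pm M,\ldots,\pm M^{m-1}\}$ comes from a single integer-valued sum, and its convex hull is an interval. Yet for large $M$, the balls of any fixed radius look like those of the grid $\mathbb Z^m$.

**Definition 4.** *An* ε-noise *is a Λ-valued random variable $Y$ with $\mathbb E|Y|<\infty$ whose distribution ν satisfies $\nu(v+s)\ge\gamma\,\nu(v)$ for all $v\in\Lambda$ and $s\in S$. Let $\mathrm{OPT}^S(\varepsilon)$ be the infimum of $\mathbb E|Y|$ over all ε-noises. Let $\mathrm{EXP}^S(\beta)$ be the mean length under the distribution*

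$$\nu_\beta(v)=e^{-\beta|v|}/\Phi(\beta),\qquad \Phi(\beta)=\sum_{v\in\Lambda}e^{-\beta|v|}.$$

Every ε-noise is nonzero with probability at least $\gamma/(1+\gamma)$, so $\mathrm{OPT}^S(\varepsilon)>0$. In Section 6 we show that $\mathrm{OPT}^S$ and $\mathrm{EXP}^S$ are the limits of $\mathrm{OPT}^{G_n}$ and $\mathrm{EXP}^{G_n}$. Until then we work in Λ.

We write $H$ for Shannon entropy with natural logarithms. Gibbs' inequality states that $H(W)\le-\mathbb E\ln\nu(W)$ for every distribution ν. Let $W$ be Λ-valued with $\mathbb E|W|<\infty$. Choosing $\nu=\nu_\beta$ gives

$$H(W)\le\ln\Phi(\beta)+\beta\,\mathbb E|W|,\quad\text{with equality if }W\sim\nu_\beta. \tag{1}$$

In particular, all entropies below are finite. If $Y$ is an ε-noise with distribution ν, then $\nu(Y+W)\ge\gamma^{|W|}\nu(Y)$. Hence, as in [14],

$$H(Y+W)\le H(Y)+\varepsilon\,\mathbb E|W|. \tag{2}$$

Inequality (2) holds even if $W$ depends on $Y$.

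## 3 Optimal Mechanisms and Entropy

For each $x\in\Lambda$, fix a shortest representation $x=s_1+\cdots+s_{|x|}$ with $s_i\in S$. For $J\subseteq[|x|]$, put $s_J=\sum_{i\in J}s_i$. We will apply this notation to a random element $X\sim\nu_\beta$.

By (1), $X$ has the largest entropy possible for its mean length. We will show that an ε-noise of much smaller mean length would give a description of $X$ that is too cheap. The description consists of a noisy copy $Z$ of a part of $X$, together with the difference between $X$ and a multiple of $Z$.

**Lemma 1.** *Let $X\sim\nu_\beta$, and let $U$ be a Λ-valued random variable of finite mean length, possibly dependent on $X$. Let $Y$ be an ε-noise independent of $(X,U)$. Then, for every integer λ,*

$$\mathbb E|X|\le\frac\varepsilon\beta\,\mathbb E|U|+\mathbb E|X-\lambda(U+Y)|.$$

*Proof.* Put $Z=U+Y$. We have $H(Z\mid X)\ge H(Z\mid X,U)=H(Y)$. Together with (2), this gives

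$$H(X)-H(X\mid Z)=H(Z)-H(Z\mid X)\le\varepsilon\,\mathbb E|U|.$$

Moreover, (1) yields $H(X)=\ln\Phi(\beta)+\beta\,\mathbb E|X|$ and

$$H(X\mid Z)\le H(X-\lambda Z)\le\ln\Phi(\beta)+\beta\,\mathbb E|X-\lambda Z|.$$

Combine these relations and divide by β. □

We can now prove our first lower bound on the optimal error.

**Theorem 1.** *Let $0<\beta\le\varepsilon$ and $\kappa=\varepsilon/\beta$. For every step set $S$ and every integer $\lambda>\kappa$,*

$$\mathrm{EXP}^S(\beta)\le\frac{4\lambda^2(\lambda-1)}{(\lambda-\kappa)^2}\;e^{\varepsilon}\cdot\mathrm{OPT}^S(\varepsilon).$$

*Proof.* Let $X\sim\nu_\beta$ and $\mu=\mathbb E|X|$. Given $X$, form $J\subseteq[|X|]$ by including each index independently with probability $\alpha\in(0,1)$. Let $Y$ be any ε-noise, taken independent of $(X,J)$. Put $R=\mathbb E|Y|$ and $Z=s_J+Y$.

Given $(X,Z)$, draw $J_1,\ldots,J_\lambda$ independently from the conditional distribution of $J$. Each $(X,Z,J_j)$ is distributed as $(X,Z,J)$, so $Y_j=Z-s_{J_j}$ is distributed as $Y$. Let $m_i$ be the number of sets $J_j$ that contain $i$. Since Λ is abelian,

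$$X-\lambda Z=\sum_{i=1}^{|X|}(1-m_i)s_i-\sum_{j=1}^\lambda Y_j. \tag{3}$$

Condition on $X=x$ and fix an index $i$. Let $P_1(z)$ and $P_0(z)$ be the probabilities of $Z=z$ given $i\in J$ and given $i\notin J$, respectively. The other indices have the same distribution in both cases, and $Y$ is an ε-noise. Therefore $P_0(z)\ge\gamma P_1(z)$, and

$$\pi(z):=\Pr[i\in J\mid X=x,Z=z]=\frac{\alpha P_1(z)}{\alpha P_1(z)+(1-\alpha)P_0(z)}\le e^\varepsilon\alpha.$$

The mean of $\pi(Z)$ is α, so the mean of $\pi(Z)^2$ is at most $e^\varepsilon\alpha^2$. Given $Z$, the variable $m_i$ is binomial with parameters λ and $\pi(Z)$. The length of $(1-m_i)s_i$ is at most $(1-m_i)^2=1-m_i+m_i(m_i-1)$. Its mean is therefore at most $1-\lambda\alpha+\lambda(\lambda-1)e^\varepsilon\alpha^2$.

We sum over $i$, average over $x$, and apply (3) and Lemma 1 with $U=s_J$. Since $\mathbb E|s_J|\le\alpha\mu$, we obtain

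$$\mu\le\kappa\alpha\mu+\bigl(1-\lambda\alpha+\lambda(\lambda-1)e^\varepsilon\alpha^2\bigr)\mu+\lambda R.$$

Choose $\alpha=\frac{\lambda-\kappa}{2\lambda(\lambda-1)e^\varepsilon}$, which lies in $(0,1)$ because $1\le\kappa<\lambda$. The inequality becomes

$$\frac{(\lambda-\kappa)^2}{4\lambda(\lambda-1)e^\varepsilon}\,\mu\le\lambda R.$$

Taking the infimum over $Y$ completes the proof. □

The choices $\lambda=2$, $\lambda=6$ and $\lambda=\lceil2\kappa\rceil$ give the following three bounds.

**Corollary 1.** *For every step set $S$ and all $0<\beta\le\varepsilon$,*

$$\frac{\mathrm{EXP}^S(\varepsilon)}{\mathrm{OPT}^S(\varepsilon)}\le16e^\varepsilon,\qquad \frac{\mathrm{EXP}^S(\varepsilon/2)}{\mathrm{OPT}^S(\varepsilon)}\le45e^\varepsilon,\qquad \frac{\mathrm{EXP}^S(\beta)}{\mathrm{OPT}^S(\varepsilon)}\le32e^\varepsilon\,\frac\varepsilon\beta .$$

The second ratio equals $2\cosh(\varepsilon/2)$ for one counting query [1], so it can grow exponentially in ε. The first grows much more slowly. To prove this, we need to know that subsets of the steps of $X$ with close sums are themselves close on average.

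**Lemma 2.** *Let $X\sim\nu_\varepsilon$, and let $J,J'$ be arbitrary random subsets of $[|X|]$. If some ε-noise has mean length $R$, then*

$$\mathbb E\,\#(J\triangle J')\le2\,\mathbb E|s_J-s_{J'}|+4R.$$

*Proof.* Put $U=s_{J\setminus J'}$, and let $N$ be the complement of $J\triangle J'$ in $[|X|]$. Then $X-2U=s_N+s_{J'}-s_J$. Lemma 1, with $\lambda=2$ and an independent copy of the noise, gives

$$\mathbb E|X|\le\mathbb E\,\#(J\setminus J')+\mathbb E\,\#N+\mathbb E|s_J-s_{J'}|+2R.$$

Since $|X|=\#(J\setminus J')+\#N+\#(J'\setminus J)$, it follows that $\mathbb E\,\#(J'\setminus J)\le\mathbb E|s_J-s_{J'}|+2R$. Add the same inequality with $J$ and $J'$ interchanged. □

**Theorem 2.** *As $\varepsilon\to\infty$, uniformly over all step sets $S$,*

$$\mathrm{EXP}^S(\varepsilon)\le(1+o(1))\,\frac{\varepsilon}{\ln\varepsilon}\cdot\mathrm{OPT}^S(\varepsilon).$$

*Proof.* Let $Y$ be an ε-noise. Put $R=\mathbb E|Y|$, $\mu=\mathrm{EXP}^S(\varepsilon)$ and $\rho=\mu/R$. We may assume that $\rho\ge e$. The following claim is proved in Section 4.

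**Claim 1.** *For every integer $k\ge1$, we have $\rho\ln k\le\varepsilon+(k-1)(1+12\ln\rho)$.*

For $k=\lceil\rho/\ln\rho\rceil$, the last term is at most $13\rho$. Hence

$$\rho\,(\ln\rho-\ln\ln\rho-13)\le\varepsilon.$$

The left side is increasing for large ρ. For fixed $\delta>0$, its value at $(1+\delta)\varepsilon/\ln\varepsilon$ is $(1+\delta-o(1))\varepsilon$. Thus $\rho\le(1+\delta)\varepsilon/\ln\varepsilon$ once ε exceeds a threshold that depends only on δ. □

## 4 Proof of Claim 1

We will add the steps of $X$ to $Y$ in $k$ random batches. By (2), the entropy rises by at most ε per step. However, the final sum does not reveal which batch contained a given step, and this saves almost $\ln k$ per step. The next lemma isolates the saving for one batch.

**Lemma 3.** *Let $W,W^+$ be Λ-valued with finite mean lengths, and let $Y$ be an ε-noise independent of $(W,W^+)$. Put $Z=W+Y$ and $Z^+=W^++Y$. Let $C$ be such that $(C,Z)$ is distributed as $(W,Z)$. Then $\mathbb E|W-C|\le2\,\mathbb E|Y|$, and*

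$$H(Z^+)-H(Z)\le\varepsilon\,\mathbb E|W^+-W|-\bigl(H(C\mid Z^+)-H(C\mid Z)\bigr).$$

*Proof.* Put $Y'=Z-C$, so that $(C,Y')$ is distributed as $(W,Y)$. The first assertion follows from $W-C=Y'-Y$. Since $C$ and $Y'$ are independent, $H(C,Z)=H(C)+H(Y')$. Applying (2) to the ε-noise $Y'$, we get

$$H(C,Z^+)\le H(C)+H(Y'+W^+-W)\le H(C,Z)+\varepsilon\,\mathbb E|W^+-W|.$$

Now expand both joint entropies by the chain rule. □

*Proof (of Claim 1).* Let $X\sim\nu_\varepsilon$. Given $X$, assign independent uniform labels from $[k]$ to the indices in $[|X|]$. Let $J_j$ be the set of indices with label at most $j$. Take $Y$ independent of all these variables, and put $W_j=s_{J_j}$ and $Z_j=W_j+Y$. Then $Z_0=Y$ and $Z_k=X+Y$. By independence and (1),

$$H(Z_k)-H(Z_0)\ge H(X)-H(Y)\ge\varepsilon\mu-\varepsilon R. \tag{4}$$

Fix $0\le j<k$. Using fresh randomness, draw $C_j$ from the conditional distribution of $W_j$ given $Z_j$. Put $F=(X,J_{j+1},Y)$. Since $F$ determines $Z_{j+1}$, we have $H(C_j\mid Z_{j+1})\ge H(C_j\mid F)$. The pair $(F,J_j)$ determines $Z_j$, and $C_j$ depends on this pair only through $Z_j$. Hence $H(C_j\mid Z_j)=H(C_j\mid F,J_j)$. It follows that

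$$\begin{aligned}H(C_j\mid Z_{j+1})-H(C_j\mid Z_j)&\ge H(C_j\mid F)-H(C_j\mid F,J_j)\\&=H(J_j\mid F)-H(J_j\mid F,C_j)\\&\ge H(J_j\mid X,J_{j+1})-H(J_j\mid X,C_j),\end{aligned} \tag{5}$$

where the last line uses the independence of $Y$ from $(X,J_j,J_{j+1})$.

The sets $J_0,\ldots,J_k$ determine the labels, and $X$ determines $J_k$. The chain rule therefore gives

$$\sum_{j=0}^{k-1}H(J_j\mid X,J_{j+1})\ge H(J_0,\ldots,J_{k-1}\mid X)=\mu\ln k. \tag{6}$$

It remains to bound $H(J_j\mid X,C_j)$, which vanishes for $j=0$. Let $J'$ be a conditionally independent copy of $J_j$ given $(X,C_j)$. By Lemma 3, both $s_{J_j}$ and $s_{J'}$ have mean distance at most $2R$ from $C_j$. Lemma 2 then shows that $\Delta=J_j\triangle J'$ satisfies $\mathbb E\,\#\Delta\le12R$.

Given $X$, apply Gibbs' inequality with the distribution that assigns probability $\rho^{-\#A}(1+1/\rho)^{-|X|}$ to each $A\subseteq[|X|]$. This yields

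$$\begin{aligned}H(J_j\mid X,C_j)&=H(J_j\mid X,C_j,J')\le H(\Delta\mid X)\\&\le\mu\ln(1+1/\rho)+12R\ln\rho\le R\,(1+12\ln\rho).\end{aligned} \tag{7}$$

Finally, apply Lemma 3 to each pair $(W_j,W_{j+1})$ and sum over $j$. Since $\sum_j\mathbb E|W_{j+1}-W_j|\le\mu$, inequalities (5)–(7) give

$$H(Z_k)-H(Z_0)\le\varepsilon\mu-\mu\ln k+(k-1)R\,(1+12\ln\rho).$$

Compare this with (4) and divide by $R$. □

## 5 An Extremal Example: Rows and Columns

We now show that Theorem 2 is asymptotically tight, and that a constant loss remains for every ε. We start from a lattice and append one integer coordinate, whose digits are arranged in an array. A step may either change a column of digits, or change a row of digits while also moving in the lattice. A good noise fills the array by columns. The exponential mechanism fills it by rows, which takes more steps but reaches more points.

Let $S_0$ be a step set generating $\mathbb Z^m$, with balls $B_0(t)$. For integers $t\geq0$, put $w(t)=\gamma^t\,\#B_0(t)$, and let $w^*=\max_tw(t)$.

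Fix integers $D,r\ge1$ and an odd integer $u\ge3$. Put $M=u^{Dr}$, and let $I$ be the interval of $M$ integers centered at 0. Each element of $I$ has a unique expansion in base $u$ with $Dr$ digits between $-(u-1)/2$ and $(u-1)/2$. Arrange the digit positions in $D$ rows and $r$ columns. Call an element of $I$ a *row number* if its digits vanish outside one row, and a *column number* if they vanish outside one column. Every element of $I$ is a sum of $D$ row numbers, and also a sum of $r$ column numbers. Define the step set $S_u\subset\mathbb Z^{m}\times\mathbb Z$ by

$$S_u=\{(s,a):s\in S_0,\ a\text{ a row number}\}\ \cup\ \{(0,b):b\text{ a column number}\}.$$

**Lemma 4.** *For every $u$ and every real $t_1\ge0$,*

$$\mathrm{OPT}^{S_u}(\varepsilon)\le r+t_1+\frac1{w^*}\sum_{t>t_1}t(t+1)\,w(t). \tag{8}$$

*Moreover,*

$$\liminf_{u\to\infty}\ \mathrm{EXP}^{S_u}(\varepsilon)\ge D\left(1-\frac{D\gamma^r}{w(D)}\sum_{t\ge0}w(t)\right). \tag{9}$$

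*Proof.* We use repeatedly that the $t$-fold sumset of $I$ has at most $tM$ elements for $t\geq1$.

Put $A=\{0\}\times I$, so that $A\subseteq B(r)$. Let $Y$ take the value $v$ with probability proportional to $\gamma^{\operatorname{dist}(v,A)}$. This is an ε-noise. The points within distance $t$ of $A$ include $B_0(t)\times I$, and there are at most $(t+1)M\cdot\#B_0(t)$ of them. The first fact shows that the normalizing constant is at least $Mw^*$. The second then gives

$$\Pr[\operatorname{dist}(Y,A)=t]\le(t+1)\,w(t)/w^*.$$

Since $|Y|\le r+\operatorname{dist}(Y,A)$, inequality (8) follows.

For (9), observe that $B(D)\supseteq B_0(D)\times I$, so $\Phi(\varepsilon)\ge Mw(D)$. Consider a sum of $t<D$ steps. There are two cases.

- At least $r$ steps are of the form $(0,b)$ with $b$ a column number. Then the first component of the sum lies in $B_0(t-r)$. There are at most $DM\cdot\#B_0(t-r)$ such sums.
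- Fewer than $r$ steps are of this form. Then some row and some column are unused, so the digit where they meet is zero in every summand. Adding the digits without carrying leaves at most $Du$ possibilities at each other position. There are at most $\#B_0(D)\cdot Dr\,(Du)^{Dr-1}=O(M/u)$ such sums, as $u\to\infty$.

For $X\sim\nu_\varepsilon$, we conclude that

$$\Pr[\,|X|<D\,]\le\frac{D\gamma^r}{w(D)}\sum_{t\ge0}w(t)+O(1/u),$$

which implies (9). □

**Theorem 3.** *The supremum of $\mathrm{EXP}^S(\varepsilon)/\mathrm{OPT}^S(\varepsilon)$ over step sets $S$ of integer vectors is*

1. *at least $(1-o(1))\,\varepsilon/\ln\varepsilon$ as $\varepsilon\to\infty$;*
2. *at least $e/(e-1)$ for every $\varepsilon>0$.*

*Proof.* In both parts, $u$ is chosen sufficiently large after all other parameters.

1. Take $S_0=\{0,\pm e_1,\ldots,\pm e_m\}$ and
$$m=\lfloor e^\varepsilon/\ln\varepsilon\rfloor,\qquad r=1,\qquad D=\lfloor\varepsilon/\ln\varepsilon\rfloor-2.$$
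Then $w(0)=1$ and $w(t)\le(3m\gamma)^t\le(3/\ln\varepsilon)^t$. By (8) with $t_1=0$, we have $\mathrm{OPT}^{S_u}(\varepsilon)\le1+o(1)$. For large ε, we also have $\sum_tw(t)\le2$ and
$$w(D)\ge(2\gamma)^D\binom mD\ge\left(\frac{2m\gamma}{D}\right)^D\ge(D\ln\varepsilon)^{-D}\ge\varepsilon^{-D}\ge\varepsilon^2\gamma.$$
The right side of (9) is therefore at least $D(1-2D/\varepsilon^2)=(1-o(1))\,\varepsilon/\ln\varepsilon$.

2. Fix $\varepsilon,\delta>0$, take $S_0=\{-1,0,1\}^m$, and let $m\to\infty$. Put $t_0=m/\varepsilon$ and $\theta_t=(t+\frac12)/t_0$. Since $\#B_0(t)=(2t+1)^m$,
$$w(t)=c\,\psi(\theta_t)^m,\qquad\text{where }\ \psi(\theta)=\theta e^{1-\theta}\ \text{ and }\ c=e^{\varepsilon/2}(2t_0/e)^m.$$
The function ψ has its maximum $\psi(1)=1$ at 1 and decreases thereafter. Some $\theta_t$ equals $1+O(1/m)$, and then $\psi(\theta_t)=1-O(1/m^2)$. Hence $w^*=(1-o(1))c$. Also, $\sum_t(t+1)^j\psi(\theta_t)=O(m^{j+1})$ for $j=0,2$. With $t_1=(1+\delta)t_0$, this gives
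$$\sum_{t\geq0}w(t)=O(cm),\qquad\sum_{t>t_1}t(t+1)\,w(t)=O\bigl(cm^3\,\psi(1+\delta)^{m-1}\bigr)=o(c).$$
Choose $D=\lfloor et_0-\frac12\rfloor$ and $r=\lceil(e-2+\delta)t_0\rceil$. By (8),
$$\mathrm{OPT}^{S_u}(\varepsilon)\le(e-1+2\delta+o(1))\,t_0.$$
Since $1\le\theta_D\le e$, we have $w(D)\ge c\,e^{(2-e)m}$, whereas $\gamma^r\le e^{(2-e-\delta)m}$. The right side of (9) is thus $D(1-O(m^2e^{-\delta m}))=(e-o(1))\,t_0$. Letting $\delta\to0$ completes the proof. □

## 6 Large Databases: Linear Queries

We return to the finite graphs $G_n$ of a fixed linear query, and write $d_n$ for their distance. After translating each $q_c$, we may assume that $0\in q_c(\mathcal X)$. Then $\mathcal K_n\subseteq\Lambda$ is the $n$-fold sumset of $q_1(\mathcal X)+\cdots+q_g(\mathcal X)$, and

$$|x-y|\le d_n(x,y)\le gn\qquad\text{for all }x,y\in\mathcal K_n.$$

Call a node *$r$-central* if it is the answer of a database in which every class contains every element of $\mathcal X$ at least $r$ times.

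**Lemma 5.** *There are a constant $c_0$ and a finite-valued function $L$, depending only on the query, such that the following holds for all integers $n\ge1$ and $r\ge0$.*

1. *The fraction of nodes that are not $r$-central is at most $c_0r/n$.*
2. *If $x$ is $r$-central and $|v|\le r$, then $x+v\in\mathcal K_n$ and $d_n(x,x+v)=|v|$.*
3. *If $x,y\in\mathcal K_n$ and $|x-y|\le r$, then $d_n(x,y)\le L(r)$.*

*Proof.*

1. Khovanskii's theorem [11] states that the size of the $n$-fold sumset of a finite subset of an abelian group is a polynomial in $n$ for all large $n$. Hence $1-\#\mathcal K_{n-i}/\#\mathcal K_n=O(i/n)$ uniformly for $0\le i\le n/2$. Put $i=r\cdot\#\mathcal X$. If $i\le n/2$, the assertion follows because the $r$-central nodes form a translate of $\mathcal K_{n-i}$. Otherwise it is trivial for $c_0\ge2\,\#\mathcal X$.

2. Write $v$ as a sum of $|v|$ steps $q_c(a)-q_c(b)$. Each step can be realized by changing a separate record of class $c$ from $b$ to $a$.

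3. Fix $v\in B(r)$. Describe a collection of records by its histogram in $\mathbb N^{[g]\times\mathcal X}$. Consider all pairs $(h,h')$ of histograms that have equal totals in each class and such that the answer of $h'$ minus that of $h$ is $v$. By Dickson's lemma, this set of nonnegative integer vectors has finitely many coordinatewise minimal elements. If $y=x+v$, then the histograms of databases for $x$ and $y$ form such a pair, which dominates a minimal pair $(h_0,h_0')$. Exchanging the records counted by $h_0$ for those counted by $h_0'$ leads from $x$ to $y$. The number of exchanges is bounded in terms of $v$ and the query, and $B(r)$ is finite. □

Given an ε-noise $Y$, the *rounded mechanism* returns a node $y\in\mathcal K_n$ that minimizes $|x+Y-y|$, breaking ties by a fixed order. It is a post-processing of $x+Y$, so it provides ε-differential privacy. For $Y\sim\nu_\varepsilon$, we call it the *rounded exponential mechanism*.

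**Theorem 4.** *Fix a linear query with step set $S$, and let $\varepsilon,\beta>0$. As $n\to\infty$, the following holds.*

1. *For every ε-noise $Y$, the average error of the rounded mechanism tends to $\mathbb E|Y|$.*
2. $\mathrm{OPT}^{G_n}(\varepsilon)\to\mathrm{OPT}^S(\varepsilon)$.
3. $\mathrm{EXP}^{G_n}(\beta)\to\mathrm{EXP}^S(\beta)$.

*Proof.*

1. Let $x$ be uniform in $\mathcal K_n$. If $x$ is $|Y|$-central, the error is exactly $|Y|$. By Lemma 5, the contribution of this event tends to $\mathbb E|Y|$. In any case, the output $y$ satisfies $|y-x|\le2|Y|$. The complementary event therefore contributes at most
$$\mathbb E\left[\frac{c_0|Y|}{n}\cdot\min\{gn,\ L(2|Y|)\}\right].$$
This tends to 0 by dominated convergence.

2. The first part gives $\limsup_n\mathrm{OPT}^{G_n}(\varepsilon)\le\mathrm{OPT}^S(\varepsilon)$. Conversely, let $p_n$ be an optimal mechanism on $G_n$, extended by zero to outputs outside $\mathcal K_n$. Define
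$$\sigma_n(v)=\frac1{\#\mathcal K_n}\sum_{x\in\mathcal K_n}p_n(x+v\mid x).$$
This is a distribution on Λ with mean length at most $\mathrm{OPT}^{G_n}(\varepsilon)$. For $s\in S$, privacy and Lemma 5 give
$$\sigma_n(v+s)\ge\frac1{\#\mathcal K_n}\sum_{x\ 1\text{-central}}p_n(x+v\mid x-s)\ge\gamma\left(\sigma_n(v)-\frac{c_0}n\right).$$
Take a subsequence along which $\mathrm{OPT}^{G_n}(\varepsilon)$ tends to its lower limit. The mean lengths are bounded and balls are finite, so a further subsequence of $(\sigma_n)$ converges pointwise to a probability distribution. By Fatou's lemma, its mean length is at most that lower limit. By the last display, it is the distribution of an ε-noise.

3. Let $a_t(x)$ be the number of nodes at distance $t$ from $x$. The expected error on input $x$ is
$$\frac{\sum_t t\,a_t(x)\,e^{-\beta t}}{\sum_t a_t(x)\,e^{-\beta t}}.$$
We have $a_0(x)=1$ and $a_t(x)\le\#B(t)\le(t+1)^{\#S}$. So this error is bounded, and both series converge, uniformly in $x$ and $n$. If $x$ is $r$-central, then $a_t(x)=\#\{v:|v|=t\}$ for all $t\le r$. The error on such inputs thus tends uniformly to $\mathrm{EXP}^S(\beta)$ as $r\to\infty$. For each fixed $r$, the fraction of other inputs tends to 0. □

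Theorem 4 identifies $\mathrm{RATIO}(\varepsilon)$ with $\sup_S\mathrm{EXP}^S(\varepsilon)/\mathrm{OPT}^S(\varepsilon)$. Together with Corollary 1 and Theorems 2 and 3, it gives the results stated in the introduction.

**Corollary 2.** *For every $\varepsilon>0$, we have $e/(e-1)\le\mathrm{RATIO}(\varepsilon)\le16e^\varepsilon$, and $\mathrm{RATIO}(\varepsilon)=(1+o(1))\,\varepsilon/\ln\varepsilon$ as $\varepsilon\to\infty$. Moreover, for every linear query and every $\varepsilon>0$,*

$$\lim_{n\to\infty}\frac{\mathrm{EXP}^{G_n}(\varepsilon/2)}{\mathrm{OPT}^{G_n}(\varepsilon)}\le45e^\varepsilon.$$

Finally, we obtain the cost of dropping the regular layer sequence from the optimality theorem of [1] when the graph is a Cayley graph of an abelian group.

**Corollary 3.** *The supremum of $\mathrm{EXP}^G(\varepsilon)/\mathrm{OPT}^G(\varepsilon)$ over connected Cayley graphs $G$ of nontrivial finite abelian groups lies between $e/(e-1)$ and $16e^\varepsilon$. It equals $(1+o(1))\,\varepsilon/\ln\varepsilon$ as $\varepsilon\to\infty$.*

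*Proof.* If Λ is finite and $n$ is large, every element of Λ is a 1-central node, so $G_n$ is the Cayley graph $G$. Theorem 4 gives $\mathrm{OPT}^G=\mathrm{OPT}^S$ and $\mathrm{EXP}^G=\mathrm{EXP}^S$, and the upper bounds follow.

For the lower bounds, reduce the examples of Theorem 3 modulo a large integer. The image of an ε-noise is an ε-noise of no greater mean length, so the optimum does not increase. As the modulus grows, the size of the $t$-th layer eventually takes its original value and never exceeds the original $\#B(t)$. Hence the error of the exponential mechanism converges to its original value. □
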